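\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mm}{\operatorname{MM}}

\title{A Short Proof of Logarithmic Regret for\\ Bandits with Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lat17} gave a scale free bandit algorithm whose regret is logarithmic when a bound $\kappa$ on the kurtosis is known. Its index is defined implicitly, and most of the original analysis goes into estimating it. This note gives a short, self-contained proof for the same algorithm in which the index is never estimated. Only its position relative to the optimal mean matters, and that is settled by a majority vote among blocks of data. The original bound needs one correction: its term $\kappa-1$ must be $\kappa$. The two forms are equivalent for $\kappa$ bounded away from $1$, and no algorithm achieves the first as $\kappa$ tends to $1$.
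\end{abstract}

\section{Introduction}

This note simplifies the proof of the main theorem of \citet{Lat17}, which says that a learner who knows a bound on the kurtosis can have logarithmic regret without knowing the location or scale of the rewards.

There are $k\ge2$ arms, and arm $i$ has an unknown reward distribution $\nu_i$ with mean $\mu_i$ and variance $\sigma_i^2$. In round $t$ the learner picks an arm $A_t$ and observes a fresh sample from $\nu_{A_t}$. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, the regret after $n$ rounds is
\[
\Reg_n=\E\left[\sum_{t=1}^n\Delta_{A_t}\right].
\]
Several algorithms for this problem cut the rewards of each arm into blocks and combine the block means. Table~\ref{tab:blocks} lists those closest to the present work.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{4.6cm}p{4.6cm}p{5.2cm}|}
\hline
\textbf{Reference} & \textbf{Typical assumption} & \textbf{Index}\\ \hline
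\citet{BCL13} & Known bound on the variance & Median of means plus a bonus\\
\citet{Lat17} & Known bound on the kurtosis & Implicit, from two medians\\
\citet{CLM24} & Bernoulli or symmetric losses & Most favourable block mean\\
\citet{CR26} & Nonnegative losses & Quantile of the block means\\ \hline
\end{tabular}
\caption{Bandit algorithms built from block means}\label{tab:blocks}
\end{table}

\begin{assumption}\label{ass}
The learner is given $\kappa\ge1$ such that every arm has kurtosis at most $\kappa$. That is, $\E[(X-\mu_i)^4]\le\kappa\sigma_i^4<\infty$ when $X\sim\nu_i$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the algorithm of \citet{Lat17}, recalled in \S\ref{sec:alg}, satisfies
\[
\limsup_{n\to\infty}\frac{\Reg_n}{\log n}\le C\sum_{i:\Delta_i>0}\Delta_i\left(\kappa+\frac{\sigma_i^2}{\Delta_i^2}\right)
\]
for a universal constant $C$.
\end{theorem}

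The original statement has $\kappa-1$ in place of $\kappa$. For $\kappa\ge2$ it follows from Theorem~\ref{thm:upper} by doubling $C$, and for $\kappa\ge1+\varepsilon$ by multiplying $C$ by $1+1/\varepsilon$. With one constant for all $\kappa>1$ it is false, whatever the algorithm. This is proved in \S\ref{sec:lower}, so the change cannot be avoided.

Where does the saving come from? The index is the supremum of the values $\theta$ that pass a test, and the test uses an estimate of the second moment about $\theta$. The original proof, which is the only earlier one I know, first shows that the estimated mean and variance of every arm are accurate. It then bounds the second moment estimate at the random index in terms of itself, solves that inequality and substitutes the solution back into the index. Here the test is run at the single deterministic point $\mu^*$. By the triangle inequality, a block that votes against $\mu^*$ also votes against every larger value. One application of Markov's inequality to one block then takes the place of the self-bounding argument, and the variance of a suboptimal arm need not be estimated accurately.

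\paragraph{Contributions}
The contributions are this proof (\S\ref{sec:alg}) and the correction (\S\ref{sec:lower}). The proof quotes no concentration theorem for the median of means. It gives a finite-time bound, and it uses the kurtosis of only one optimal arm.

Several ingredients are borrowed. Evaluating an implicit index at $\mu^*$ is familiar from the analysis of KL-UCB \citep{CGMMS13}. The majority bound is the usual median trick \citep[see][Lemma 4.1]{DLLO16}, and the final count goes back to \citet{ACF02}. The argument for the optimal arm is Lattimore's, carried out on a single block.

\paragraph{Additional notation}
The number of plays of arm $i$ in the first $t$ rounds is $T_i(t)$. The rewards of each arm are taken to be drawn in advance, so that its first $s$ rewards are i.i.d.\ for every fixed $s$.

\section{Algorithm and upper bound}\label{sec:alg}

The definitions and constants below are those of \citet{Lat17}, who takes the estimator from \citet{BCL13}.

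\paragraph{Median-of-means estimator}
Fix $\delta\in(0,1)$ and data $Y=(Y_1,\ldots,Y_s)$ with $s\ge2$. Let
\[
L=\log(e^{1/8}/\delta),\qquad m=\lfloor\min\{8L,\,s/2\}\rfloor,\qquad b=\lfloor s/m\rfloor .
\]
Cut the first $mb$ observations into $m$ blocks of size $b$, and let $\mm(Y)$ be a median of the $m$ block means. The only property of a median used below is that it lies in every interval containing more than half of the values.

\paragraph{Upper confidence bounds}
Put
\[
a=\sqrt{\frac{192L}{s}},\qquad c=\frac{a}{\sqrt{\max\{0,\,1-a\sqrt{\kappa-1}\}}}\,.
\]
Say that $\theta\in\R$ is \emph{accepted} if
\[
\theta-\mm(Y)\le c\,\sqrt{\mm\big((\theta-Y)^2\big)}\,,
\]
and \emph{rejected} otherwise. The index $U=U(Y,\delta)$ is the supremum of the accepted values, with $U=\infty$ if $c=\infty$ or $s\le1$.

As $\theta\to\infty$, the two sides of the test are $\theta+O(1)$ and $c\theta+O(1)$. Hence $U=\infty$ whenever $c>1$. If $c\le1$, then $a\le1$ and so $s\ge192L$, which gives
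\begin{equation}\label{eq:sizes}
m=\lfloor8L\rfloor\ge8\log(1/\delta)
\qquad\text{and}\qquad
a^2b\ge a^2\left(\frac{s}{8L}-1\right)=24-a^2\ge23 .
\end{equation}

For a given block, let $x(\theta)$ be the mean of the numbers $\theta-Y_\ell$ in that block and let $y(\theta)$ be their root mean square. The first lemma is deterministic and describes the vote.

\begin{lemma}\label{lem:vote}
Suppose that $c\le1$, and let $\theta,h\in\R$.
\begin{enumerate}
\item[(a)] If $x(\theta)\le h\le c\,y(\theta)$ for more than half of the blocks, then $U\ge\theta$.
\item[(b)] If $c\,y(\theta)<h<x(\theta)$ for more than half of the blocks, then $U<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking medians shows that $\theta$ is accepted in case (a) and rejected in case (b). For $z\ge0$ we have $x(\theta+z)=x(\theta)+z$, while the triangle inequality gives $c\,y(\theta+z)\le c\,y(\theta)+z$. So the hypothesis of (b) passes from $(\theta,h)$ to $(\theta+z,h+z)$, and every point to the right of $\theta$ is rejected too. Since that hypothesis is strict, it also holds for a slightly smaller $\theta$, and therefore $U<\theta$.
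\end{proof}

\begin{lemma}\label{lem:prob}
Let $Y_1,\ldots,Y_s$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2<\infty$.
\begin{enumerate}
\item[(a)] If their kurtosis is at most $\kappa$, then $\Prob{U<\mu}\le\delta^2$.
\item[(b)] If $\Delta>0$ and $s\ge6912\,(\kappa+\sigma^2/\Delta^2)L$, then $\Prob{U\ge\mu+\Delta}\le\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we may assume that $c\le1$, since otherwise $U=\infty$. In (b) the hypothesis reads $a^2(\kappa+\sigma^2/\Delta^2)\le1/36$, so $c^2\le6a^2/5\le1$.

In each case we choose $\theta$ and $h$, and call a block \emph{bad} if it violates the condition in the matching part of Lemma~\ref{lem:vote}. It is enough to show that a block is bad with probability at most $1/7$. Indeed, by independence, a union bound over sets of blocks and \eqref{eq:sizes}, the probability that at least half are bad is then at most
\[
2^m\,7^{-m/2}\le e^{-m/4}\le\delta^2 .
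\]

(a) Take $\theta=\mu$ and $h=a\sigma$. A bad block has $x>a\sigma$ or $y^2<\sigma^2-a\sigma^2\sqrt{\kappa-1}$. Now $x$ has mean $0$ and variance $\sigma^2/b$, and $y^2$ has mean $\sigma^2$ and variance at most $(\kappa-1)\sigma^4/b$. By Chebyshev's inequality each of the two events has probability at most $1/(a^2b)\le1/23$.

(b) Take $\theta=\mu+\Delta$ and $h=\Delta/2$. A bad block has $(x-\Delta)^2+c^2y^2\ge\Delta^2/4$. By Markov's inequality this has probability at most
\[
\frac{4}{\Delta^2}\left(\frac{\sigma^2}{b}+c^2(\sigma^2+\Delta^2)\right)
\le4\left(\frac1{23}+\frac65\right)a^2\left(1+\frac{\sigma^2}{\Delta^2}\right)
\le\frac5{36}<\frac17\,.\qedhere
\]
\end{proof}

\paragraph{Algorithm}
For $t\ge2$ let $\delta_t=1/(t^2\log(1+t))$, which is at most $t^{-2}$. Let $U_i(t)$ be the index of the first $T_i(t)$ rewards of arm $i$ at level $\delta_t$. The first two actions are arbitrary, and afterwards $A_{t+1}$ is any arm maximising $U_i(t)$.

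\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let arm $1$ be optimal, fix $n\ge2$ and an arm $i$ with $\Delta_i>0$, and set
\[
u_i=\left\lceil6912\left(\kappa+\frac{\sigma_i^2}{\Delta_i^2}\right)\log\left(\frac{e^{1/8}}{\delta_n}\right)\right\rceil .
\]
Any play of arm $i$ beyond its first $u_i$ takes place in a round $t+1$ with $T_i(t)\ge u_i\ge2$. In such a round either $U_1(t)<\mu^*$ or $U_i(t)\ge\mu^*$. For $t<n$, Lemma~\ref{lem:prob} and union bounds over the values of $T_1(t)$ and of $T_i(t)$ show that round $t+1$ is of this kind with probability at most $2t\delta_t^2\le2t^{-3}$. Hence
\[
\Reg_n=\sum_{i:\Delta_i>0}\Delta_i\,\E[T_i(n)]
\le\sum_{i:\Delta_i>0}\Delta_i\Big(u_i+2\sum_{t\ge2}t^{-3}\Big)
\le\sum_{i:\Delta_i>0}\Delta_i(u_i+1).
\]
Since $\log(1/\delta_n)\sim2\log n$, the theorem holds with $C=13824$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section explains the correction and plays no part in the proof above. Let $\cH_\kappa$ be the set of distributions with kurtosis at most $\kappa$. A strategy is \emph{consistent} over $\cH_\kappa$ if $\Reg_n=o(n^\alpha)$ for every $\alpha>0$ and every bandit in $\cH_\kappa^k$.

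I use the following standard result (\citealp{BK96}; \citealp[Theorem 16.2]{LS20}). For a consistent strategy, a bandit in $\cH_\kappa^k$, a suboptimal arm $i$ and any $\nu'\in\cH_\kappa$ with mean larger than $\mu^*$,
\begin{equation}\label{eq:bk}
\liminf_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\ge\frac1{\KL(\nu_i,\nu')}\,,
\end{equation}
where $\KL$ is the relative entropy. For $\kappa\ge7/2$, \citet{Lat17} builds $\nu'$ by adding a rare outlier. Sending the outlier to infinity makes that idea work for all $\kappa>1$.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$. On every bandit in $\cH_\kappa^k$, a strategy that is consistent over $\cH_\kappa$ satisfies
\[
\liminf_{n\to\infty}\frac{\Reg_n}{\log n}\ge\kappa\sum_{i}\Delta_i\,.
\]
\end{theorem}

\begin{proof}
Fix a suboptimal arm $i$ and let $p=1/(\kappa+1)$. Let $X$ equal $z$ with probability $p$ and be drawn from $\nu_i$ otherwise, and call its law $\nu'$. Since $\nu'\ge(1-p)\nu_i$,
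\[
\KL(\nu_i,\nu')\le\log\frac1{1-p}=\log\left(1+\frac1\kappa\right)\le\frac1\kappa\,.
\]
As $z\to\infty$, the first four moments of $X/z$ converge to those of a Bernoulli variable with parameter $p$. So the mean of $\nu'$ tends to infinity, and its kurtosis tends to
\[
\frac1{p(1-p)}-3=\kappa-1+\frac1\kappa<\kappa .
\]
For large $z$ we may therefore apply \eqref{eq:bk}. Multiplying by $\Delta_i$ and summing gives the result.
\end{proof}

Now take $\kappa=1+\varepsilon$ and two arms with means $1$ and $0$, each with noise $\pm\sqrt\varepsilon$ given by a fair sign. Both have kurtosis $1$. A strategy obeying the bound with $\kappa-1$ throughout $\cH_\kappa^2$ would be consistent, and on this bandit it would have $\limsup\Reg_n/\log n\le2C\varepsilon$. This contradicts Theorem~\ref{thm:lower} once $\varepsilon<1/(2C)$.

The correction loses only a constant factor in the cases where the original inequality is true. Suppose that $\kappa>1$ and that the algorithm satisfies the original inequality with constant $C_0$ on some bandit in $\cH_\kappa^k$. Write $S=\sum_{i:\Delta_i>0}\Delta_i(\kappa-1+\sigma_i^2/\Delta_i^2)$. The algorithm is consistent, so Theorem~\ref{thm:lower} gives $\sum_i\Delta_i\le C_0S$. The bound of Theorem~\ref{thm:upper} is then at most $C(1+C_0)S$.

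\section{Summary}

The regret bound rests on one vote at $\mu^*$, analysed by Chebyshev's inequality for the optimal arm and Markov's inequality for the others. I close with three remarks.

\paragraph{Role of the kurtosis}
Lemma~\ref{lem:prob}(b) assumes nothing about fourth moments. Theorem~\ref{thm:upper} therefore remains true if one optimal arm has kurtosis at most $\kappa$ and the other arms merely have finite variance.

\paragraph{A variant without second moments}
If the algorithm may be changed, the same count gives the same guarantee for an explicit index. After round $t\ge2$, let $r=\lceil10\log t\rceil$ and cut the $s$ rewards of an arm into $20r$ blocks of size $b=\lfloor s/(20r)\rfloor$. The index is the $r$th largest block mean, or $\infty$ if $b<\kappa$. Quantiles of block means were used as confidence limits under moment ratio assumptions by \citet{DLLO16}, and as bandit indices by \citet{CR26}. A similar warm-up is suggested by \citet{CLM24}.

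For $b\ge\kappa$, a standardised block mean $Z$ of a nonconstant arm has $\E[Z^4]\le3+\kappa/b\le4$. In the manner of \citet{HZZ10}, consider
\[
q(z)=16z+12z^2-z^4=z(4-z)(z+2)^2=80-(z^2-8)^2-4(z-2)^2 .
\]
This is nonpositive for $z\le0$ and never exceeds $80$, so $\Prob{Z>0}\ge\E[q(Z)]/80\ge1/10$. Thus a block mean of an optimal arm reaches $\mu^*$ with probability at least $1/10$. For a suboptimal arm with $b\ge\max\{\kappa,60\sigma_i^2/\Delta_i^2\}$, that probability is at most $1/60$ by Chebyshev's inequality. Let $N$ count the block means that reach $\mu^*$, so that the index reaches $\mu^*$ exactly when $N\ge r$. In the two cases respectively,
\[
\Prob{N<r}\le\E[2^{r-N}]\le(2/e)^r\le t^{-3},
\qquad
\Prob{N\ge r}\le\E[2^{N-r}]\le(e^{1/3}/2)^r\le t^{-3}.
\]
Counting plays as in \S\ref{sec:alg} gives $\E[T_i(n)]\le20\lceil10\log n\rceil\,\lceil\max\{\kappa,60\sigma_i^2/\Delta_i^2\}\rceil+2$.

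\paragraph{Optimal constants}
The constants here were chosen to be easy to check. Nothing in this note determines the best possible value of $\lim\Reg_n/\log n$ over $\cH_\kappa$, a question raised by \citet{Lat17}.

\begin{thebibliography}{10}

\bibitem[Auer et~al.(2002)]{ACF02}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bubeck et~al.(2013)]{BCL13}
S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi.
Bandits with heavy tail.
\emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem[Burnetas and Katehakis(1996)]{BK96}
A.~N. Burnetas and M.~N. Katehakis.
Optimal adaptive policies for sequential allocation problems.
\emph{Advances in Applied Mathematics}, 17(2):122--142, 1996.

\bibitem[Capp\'e et~al.(2013)]{CGMMS13}
O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos and G.~Stoltz.
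Kullback--Leibler upper confidence bounds for optimal sequential allocation.
\emph{Annals of Statistics}, 41(3):1516--1541, 2013.

\bibitem[Cassel et~al.(2024)]{CLM24}
A.~Cassel, O.~Levy and Y.~Mansour.
Batch ensemble for variance dependent regret in stochastic bandits.
arXiv:2409.08570, 2024.

\bibitem[Cassel and Rosenberg(2026)]{CR26}
A.~Cassel and A.~Rosenberg.
Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning.
arXiv:2606.20107, 2026.

\bibitem[Devroye et~al.(2016)]{DLLO16}
L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira.
Sub-Gaussian mean estimators.
\emph{Annals of Statistics}, 44(6):2695--2725, 2016. arXiv:1509.05845.

\bibitem[He et~al.(2010)]{HZZ10}
S.~He, J.~Zhang and S.~Zhang.
Bounding probability of small deviation: A fourth moment approach.
\emph{Mathematics of Operations Research}, 35(1):208--232, 2010.

\bibitem[Lattimore(2017)]{Lat17}
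T.~Lattimore.
A scale free algorithm for stochastic bandits with bounded kurtosis.
In \emph{Advances in Neural Information Processing Systems 30}, 2017. arXiv:1703.08937.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\end{thebibliography}

\end{document}
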